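# Identifying the Weights of a Hybrid Sentencing Model Is as Hard as Predicting Its Residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid sentencing models add a flexible residual, such as a neural network, to a mechanism whose weights have a legal meaning. Judicial data are not independent, and later cases may depend on earlier sentences. We determine when the weights can still be identified. For every bounded Borel residual class and every regular rate $f$ of at least logarithmic growth, we prove that three properties are equivalent:

- some estimator has squared error $O(f(n)/\lambda_n)$ almost surely, where $\lambda_n$ is the excitation;
- some adaptive predictor has accumulated regret $O(f(n))$ almost surely;
- the class is a countable union of classes of minimax regret $O(f(n))$.

Thus the logarithm in the Lai–Wei bound is replaced, necessarily and sufficiently, by the prediction regret of the residual. A finite-sample version holds with constants independent of the class. We also show that persistent excitation guarantees identification exactly when the class is separable in the uniform norm.

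## I. Introduction

A sentencing model is useful to a court only if it predicts well and its weights can be trusted. Dai, Zheng, Wang and Guo [1] pursue both aims by placing a neural network inside the saturated mechanism model of [2]. They stress that judicial data are not independent and identically distributed (i.i.d.). For a constant residual, they prove an accumulated regret of $o(n^{1/2}\log^{\alpha/2}n)$ without excitation. This leaves open whether the legal weights can be recovered from such data once the network is present. Earlier work bears on this question from two sides.

First, there are sufficient conditions. For linear regression with bounded adapted regressors, Lai and Wei [3] bounded the squared error of least squares by $O(\log n/\lambda_n)$. Zhang and Guo [4] obtained this bound, together with $O(\log n)$ regret, for saturated observations. Regret bounds for nonlinear parameterizations appear in [5], [6]. In linear models, any regret bound yields a confidence set [7]. With a nonparametric residual, root-$n$ estimation is available under regularity conditions for i.i.d. data [8] and for known selection probabilities [9]. Regularization methods for recovering the parameters of hybrid models are discussed in [10].

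Second, there are lower bounds. Lattimore [11] treated linear and kernel regression with adaptive covariates. Khamaru et al. [12] showed that feedback can inflate the scaled error of one coefficient by a factor $d\log n$ in dimension $d$; see also [13]. These are finite-horizon results for linear structures. To our knowledge, no converse was known for a general residual class, either at a finite horizon or in the almost sure form used in adaptive identification.

We show that identification and prediction are equivalent. The contributions are as follows.

- We characterize the attainable almost sure identification rates for every residual class. No smoothness, convexity or entropy condition is imposed.
- We prove that the minimax identification error, scaled by the excitation, equals the minimax regret of the residual, up to constant factors and an additive $\log n$.
- We give a two-stage algorithm that attains these bounds for the full saturated multiplicative model.
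- We determine when persistent excitation suffices. It does for all continuous residuals on a cube, but fails for a single threshold unit.

Section II states the model and Section III the algorithm. Section IV contains the main theorems, and Section V applies them to particular residuals. Section VI concludes. All proofs are in the Appendix.

## II. The Hybrid Model

We consider the model of [1] with a general residual function $e$:

$$z_{k+1}=S_k\big(F(\theta,\xi_k,e(\eta_k))+w_{k+1}\big),\tag{1}$$

$$F(\theta,\xi,t)=\big[a+bx^{(1)}+cx^{(2)}\big]\prod_{i=1}^{m_1}\big(1+p_iv^{(i)}\big)\Big[1+\sum_{j=1}^{m_2}q_ju^{(j)}+t\Big].$$

Here $z_{k+1}$ is the sentence, $w_{k+1}$ is noise, and $S_k$ clips to the statutory range $[L_k,N_k]$. The vector $\xi_k=(a_k,x_k,v_k,u_k)$ collects the legal factors, and $\theta=(b,c,(p_i),(q_j))$ their weights. The remaining features $\eta_k$ lie in a countable set $\mathcal H$, for example the rational vectors of dimension $m_3$. The unknown function $e$ belongs to a known class $\mathcal E$.

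We study one weight, $q:=q_1$, and from now on write $u_k$ for $u_k^{(1)}$. Its **excitation** is

$$\lambda_n=\inf\frac{\sum_{k<n}\big[F(\theta',\xi_k,e'(\eta_k))-F(\theta'',\xi_k,e''(\eta_k))\big]^2}{(q'-q'')^2}.\tag{2}$$

The infimum is over admissible $\theta',\theta''$ with $q'\ne q''$ and over $e',e''\in\mathcal E$. Thus $\lambda_n$ depends only on the observed factors. Let $\lambda_n^\circ\le\lambda_n$ be the same infimum over all functions $e',e'':\mathcal H\to[-\frac12,\frac12]$.

Our lower bounds use only the **additive slice**, on which $a_k=1$, $|u_k|\le1$ and the other legal factors vanish. There

$$F=1+qu_k+e(\eta_k).$$

If $\mathcal P$ is a set of disjoint pairs $(k,l)$ of times before $n$ with $\eta_k=\eta_l$, then on this slice

$$\lambda_n\ge\lambda_n^\circ\ge\frac12\sum_{(k,l)\in\mathcal P}(u_k-u_l)^2.\tag{3}$$

This follows from $A^2+B^2\ge(A-B)^2/2$, since the residual cancels within each pair.

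**Remark 1.** On the slice, $\lambda_n^\circ$ is the sum of squared deviations of $u_k$ within groups of equal $\eta_k$. Suppose the factors are deterministic, saturation is inactive, and the noise variance is at most $\sigma^2$. Least squares with one intercept per group then gives $\mathbb E[\lambda_n^\circ(\hat q-q)^2]\le\sigma^2$ for every class $\mathcal E$. The dependence on $\mathcal E$ found below is therefore caused by feedback.

## III. A Two-Stage Algorithm

### A. Notations and Assumptions

Let $\{\mathcal F_k\}$ be a filtration.

**Assumption 1.** The parameter lies in a known compact box $\Theta$ whose $q$-side contains $[0,1]$. The factors $\xi_k,\eta_k$ are $\mathcal F_k$-measurable. The vector $\xi_k$ lies in a known compact set $\Xi$ containing the additive slice.

**Assumption 2.** The class has the form $\mathcal E=\{e_\beta:\beta\in\mathcal B\}$, where $\mathcal B$ is a nonempty complete separable metric space. Each $e_\beta$ maps $\mathcal H$ into $[-\frac12,\frac12]$, and $\beta\mapsto e_\beta(\eta)$ is continuous for each $\eta$.

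Apart from boundedness, Assumption 2 is only a measurability condition. It holds for every nonempty Borel subset of $[-\frac12,\frac12]^{\mathcal H}$, and for every Borel image of a Euclidean parameter set [14, Secs. 13–14].

Let $M$ bound $|F|$ on $\Theta\times\Xi\times[-\frac12,\frac12]$. Fix $U\ge M+2$ and $\underline g\in(0,1]$.

**Assumption 3.** The thresholds are observed and $\mathcal F_k$-measurable, with $-U\le L_k<N_k\le U$. The noise is a martingale difference sequence. The restriction of

$$G_k(x)=\mathbb E[S_k(x+w_{k+1})\mid\mathcal F_k]$$

to $[-M,M]$ is available at time $k$ and has slope at least $\underline g$.

A **system** is a pair $(\theta,e)$ together with a process satisfying (1) and these assumptions. Predictors and estimators are measurable functions of the available data. They are not told how the factors are generated. As in [1], the regret of a prediction $\hat z_{k+1}$ is

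$$R_k=\big(\mathbb E[z_{k+1}\mid\mathcal F_k]-\hat z_{k+1}\big)^2.$$

The letter $C$ denotes constants depending only on $\Theta,\Xi,U,\underline g$. In particular, $C$ does not depend on $\mathcal E$.

We measure a class $\mathcal A$ by a prediction problem with no mechanism and no feedback. Fix $e\in\mathcal A$ and $h\in\mathcal H^n$. Let $Y_{k+1}\in\{-1,1\}$ be independent signs with means $e(h_k)$. A **forecaster** $\Pi$ outputs values $\Pi_k(h_0,\dots,h_k;Y_1,\dots,Y_k)\in[-\frac12,\frac12]$. The **minimax regret** is

$$\mathcal M_n(\mathcal A)=\inf_\Pi\ \sup_{e\in\mathcal A,\ h\in\mathcal H^n}\mathbb E\,V(\Pi),\qquad V(\Pi)=\sum_{k<n}\big(\Pi_k-e(h_k)\big)^2.\tag{4}$$

It is nondecreasing in $n$, and it is subadditive because a forecaster can be restarted. By continuity, it is unchanged by taking the pointwise closure of $\mathcal A$. The infimum is attained (Lemma 2).

### B. The Algorithm

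**Algorithm 1.**

*Input.* Nonempty classes $\mathcal E_1,\mathcal E_2,\dots$ with union $\mathcal E$. For $j,\ell\ge1$, let $\Pi^{j,\ell}$ attain $\mathcal M_\ell(\mathcal E_j)$ and output $0$ after $\ell$ steps. Let $\Theta_\ell\subset\Theta$ be a smallest $1/\ell$-net.

*Stage 1 (prediction).* A random expert draws $j$, $\ell$ and $\vartheta\in\Theta_\ell$ with probability $1/[j(j+1)\ell(\ell+1)|\Theta_\ell|]$. At time $k$ it computes

$$t_k=\Pi_k^{j,\ell}(\eta_0,\dots,\eta_k;Y_1,\dots,Y_k),\qquad \zeta_k=G_k\big(F(\vartheta,\xi_k,t_k)\big),$$

and then draws a virtual sign $Y_{k+1}$ with mean $t_k$. Let $\mathsf P$ be the law of this expert with the real data held fixed. Predict

$$\hat z_{k+1}=\frac{\mathsf E_{\mathsf P}[\zeta_kW_k]}{\mathsf E_{\mathsf P}[W_k]},\qquad W_k=\exp\Big(-\frac1{8U^2}\sum_{i<k}(z_{i+1}-\zeta_i)^2\Big).\tag{5}$$

*Stage 2 (identification).* Choose $(\hat\theta_n,\hat e_n)\in\Theta\times\mathcal E$ to minimize, within an additive error of $1$,

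$$\sum_{k<n}\big[\hat z_{k+1}-G_k\big(F(\theta',\xi_k,e'(\eta_k))\big)\big]^2.\tag{6}$$

Output the $q$-coordinate $\hat q_n$. Searching a countable dense set makes this choice measurable.

**Remark 2.** Stage 2 fits the hybrid model to the predictions of Stage 1. This adapts the conversion in [7]. Experts that simulate a learner on labels of their own occur in [15]. The algorithm establishes what is statistically attainable, and we make no claim of computational efficiency.

## IV. Identification Theory of the Hybrid Model

A **rate** is a positive nondecreasing sequence $f$ with $f(2n)=O(f(n))$ and $\log n=O(f(n))$. Constants in almost sure bounds may depend on the system and the sample path.

**Theorem 1.** *Under Assumptions 1–3, the following are equivalent for every rate $f$.*

*(a) There is a predictor such that, in every system,*
$$\sum_{k<n}R_k=O(f(n))\quad a.s.$$

*(b) There is an estimator such that, in every system,*
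$$\lambda_n(\hat q_n-q)^2=O(f(n))\quad a.s.$$

*(c) There is an estimator such that, in every system, $\hat q_n\to q$ a.s. on the event $\{\limsup_n\lambda_n/f(n)=\infty\}$.*

*(d) The class $\mathcal E$ is a countable union of classes $\mathcal E_j$ with $\mathcal M_n(\mathcal E_j)=O(f(n))$.*

*If $\log n=o(f(n))$, then (a) and (b) with $o$ in place of $O$ are each equivalent to the following.*

*(d′) For every $\varepsilon>0$, the class $\mathcal E$ is a countable union of classes $\mathcal E_j$ with $\limsup_n\mathcal M_n(\mathcal E_j)/f(n)\le\varepsilon$.*

The finite-sample counterpart concerns

$$\mathcal I_n(\mathcal E)=\inf_{\hat q_n}\ \sup_{\text{systems}}\mathbb E\big[\lambda_n(\hat q_n-q)^2\big].$$

**Theorem 2.** *Under Assumptions 1–3, for every $n\ge2$,*

$$\frac1{32}\mathcal M_n(\mathcal E)\le\mathcal I_n(\mathcal E)\le C\big(\mathcal M_n(\mathcal E)+\log n\big).\tag{7}$$

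*If $\mathcal M_n(\mathcal E)\ge150\log(n+1)$, then for every estimator there is a system with*

$$\mathbb P\Big(\lambda_n\ge\tfrac1{24}\mathcal M_n(\mathcal E)\ \text{ and }\ |\hat q_n-q|\ge\tfrac12\Big)\ge\tfrac14.\tag{8}$$

The positive parts of both theorems follow from the next result.

**Theorem 3.** *In every system with $e\in\mathcal E_j$, and for all $n\ge2$ and $\delta\in(0,1)$, Algorithm 1 satisfies*

$$\sum_{k<n}R_k\le C\big(\mathcal M_n(\mathcal E_j)+\log(jn/\delta)\big)\tag{9}$$

*with probability at least $1-\delta$. Whatever predictor is used in Stage 1, Stage 2 satisfies, on every path,*

$$\underline g^2\lambda_n(\hat q_n-q)^2\le4\sum_{k<n}R_k+2.\tag{10}$$

For closed convex classes there is a single best rate.

**Corollary 1.** *If $\mathcal E$ is convex and pointwise closed, then (a)–(d) hold if and only if $\mathcal M_n(\mathcal E)=O(f(n))$.*

**Corollary 2.** *Under Assumptions 1–3, the following are equivalent.*

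*(i) Some estimator is strongly consistent on $\{\liminf_n\lambda_n/n>0\}$ in every system.*

*(ii) Some predictor has $\frac1n\sum_{k<n}R_k\to0$ a.s. in every system.*

*(iii) The class $\mathcal E$ is separable in the uniform norm.*

**Remark 3.** All these results also hold with $\lambda_n^\circ$ in place of $\lambda_n$, because the lower bounds use only (3). The proof of Theorem 3 applies to any coordinate of $\theta$ and to any Lipschitz mechanism $F$.

**Remark 4.** The converse has a judicial reading. Let $u_k$ be an advisory score that reflects earlier sentences. Judges may follow the score ($q=1$), or they may ignore it while the score learns their habits ($q=0$). We make these two explanations produce exactly the same data. The score's learning errors appear as excitation, although they reveal nothing about $q$.

Regressors that track an estimate go back to the counterexample in [3] and are also used in [11], [12]. Our minimax step is related to Sandroni's argument on tests of forecasters [16]. Countable decompositions are familiar from nonuniform learning [17], and the tree in our proof follows the classical perfect-set method [14].

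**Remark 5.** In the general converse, saturation is inactive and the noise is a bounded martingale difference sequence, as allowed in [3]. The estimator knows $G_k$ on $[-M,M]$ but is not given the whole noise law. We do not claim the converse for every class when that law is known. Proposition 1 treats known Gaussian noise for Lipschitz residuals.

## V. Consequences for Sentencing Models

Let $\mathcal H$ consist of the rational points of $[0,1]^{m_3}$. If $\mathcal A$ has a uniform $\varepsilon$-net of size $\mathcal N(\varepsilon)$, then Lemma 1, applied to the net, gives

$$\mathcal M_n(\mathcal A)\le n\varepsilon^2+\tfrac92\log\mathcal N(\varepsilon).\tag{11}$$

### A. Finite Networks

Let $\mathcal E$ contain all finite ReLU networks with values in $[-\frac12,\frac12]$. For a fixed architecture and weight bound, $\log\mathcal N(\varepsilon)=O(\log(1/\varepsilon))$. Hence (d) holds with $f(n)=\log(n+1)$. The Lai–Wei rate therefore extends to the full model of [1], even when the size of the network is unknown.

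The size still matters at a finite horizon. If a class realizes every pattern of values $\pm\frac12$ on $W$ inputs, then uniformly random patterns give $\mathcal M_n\ge\min(n,W)/4$. By Theorem 2, the same order enters the scaled error of a single legal weight.

### B. Lipschitz Residuals

In [1] the network is intended to approximate an unknown influence. Suppose this influence is only known to be $1$-Lipschitz. The standard bound $\log\mathcal N(\varepsilon)=O(\varepsilon^{-m_3})$ and (11) give $\mathcal M_n=O(n^{m_3/(m_3+2)})$. By Theorem 3, the error under persistent excitation is $O(n^{-1/(m_3+2)})$. This order is optimal even for the noise model used in the experiments of [1].

**Proposition 1.** *Let $\mathcal E$ be the class of $1$-Lipschitz functions into $[-\frac12,\frac12]$. Fix thresholds $L<N$ and i.i.d. Gaussian noise with mean zero and known variance $\sigma^2>0$. There is $c_0>0$ such that, for all large $n$ and every estimator, some system with these thresholds and this noise satisfies*

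$$\mathbb P\big(\lambda_n\ge c_0n\ \text{ and }\ |\hat q_n-q|\ge c_0n^{-1/(m_3+2)}\big)\ge\tfrac13 .$$

These systems satisfy Assumption 3 for suitable $U$ and $\underline g$. The upper bound in (7) then forces $\mathcal M_n\asymp n^{m_3/(m_3+2)}$. By Corollary 1, this is also the best rate in Theorem 1.

### C. Continuous and Threshold Residuals

The continuous functions from the cube to $[-\frac12,\frac12]$ form a uniformly separable class. Persistent excitation therefore suffices for all of them at once.

Now take $e(\eta)=\frac12\mathbf 1\{\eta^{(1)}>t\}$ with $t\in[0,1]$ unknown. This class has one parameter, but it contains uncountably many functions at mutual distance $\frac12$. By Corollary 2, no estimator is strongly consistent in all persistently excited systems.

## VI. Conclusion

Under arbitrary feedback, the excitation needed to identify a weight of a hybrid model is determined by the prediction regret of its residual. This holds almost surely and at finite horizons. Enlarging the residual class thus has a precise cost for the reliability of the legal weights. Two questions remain: which classes admit efficient algorithms with these rates, and how the characterization changes when the entire noise law is known.

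## VII. Appendix

**Lemma 1** (exponential weights; see [18, Ch. 3]). *Let $z_1,\dots,z_n$ be numbers, and let $\zeta_0,\dots,\zeta_{n-1}$ be random variables under a law $\mathsf P$ with $|z_{k+1}-\zeta_k|\le B$. Define $\hat z_{k+1}$ by (5) with $2B^2$ in place of $8U^2$. Then, for every law $\mathsf Q$,*

$$\sum_{k<n}(z_{k+1}-\hat z_{k+1})^2\le\mathsf E_{\mathsf Q}\sum_{k<n}(z_{k+1}-\zeta_k)^2+2B^2\,\mathrm{KL}(\mathsf Q\|\mathsf P).$$

*Proof.* The function $x\mapsto e^{-x^2/(2B^2)}$ is concave on $[-B,B]$. Hence

$$\frac{\mathsf E_{\mathsf P}W_{k+1}}{\mathsf E_{\mathsf P}W_k}\le\exp\Big(-\frac{(z_{k+1}-\hat z_{k+1})^2}{2B^2}\Big).$$

Multiply over $k$, and use Jensen's inequality in the form $\log\mathsf E_{\mathsf P}W_n\ge\mathsf E_{\mathsf Q}\log W_n-\mathrm{KL}(\mathsf Q\|\mathsf P)$. ∎

**Lemma 2** (a hard prior). *Let $\mathcal A$ be nonempty and put $\rho=\mathcal M_n(\mathcal A)$. The infimum in (4) is attained. There is a finitely supported prior on pairs $(e,h)\in\mathcal A\times\mathcal H^n$ under which every forecaster has $\mathbb EV(\Pi)\ge\frac78\rho$. If $\rho\ge50\log(n+1)$, then under this prior every forecaster also has*

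$$\mathbb P\big(V(\Pi)>\rho/4\big)\ge\tfrac12 .$$

*Proof.* The forecasters form a product of compact intervals. For each $(e,h)$, the risk is a convex continuous function of finitely many coordinates. The supremum of the risks is thus lower semicontinuous, and some $\Pi^*$ minimizes it.

Fan's theorem [19] permits exchanging minimum and supremum for a payoff that is convex and continuous on a compact convex set in one variable, and affine on a convex set in the other. Applying it to forecasters and finitely supported priors gives the required prior.

Fix $\Pi$. For $0\le s\le n$, let $\Pi^{(s)}$ follow $\Pi$ before time $s$ and then start $\Pi^*$ afresh. Apply Lemma 1 with $B=\frac32$ and the uniform law on $s$. This gives a forecaster $\widetilde\Pi$ with

$$\sum_{k<n}(Y_{k+1}-\widetilde\Pi_k)^2\le\min_s\sum_{k<n}(Y_{k+1}-\Pi_k^{(s)})^2+\tfrac92\log(n+1).$$

Let $\tau$ be the first $s\le n$ with $\sum_{k<s}(\Pi_k-e(h_k))^2>\rho/4$, and let $\tau=n$ if there is none. Given $(e,h)$, this is a stopping time, and $\Pi_k^{(\tau)}$ depends only on $Y_1,\dots,Y_k$. Substitute $s=\tau$ and subtract $\sum_k(Y_{k+1}-e(h_k))^2$ from both sides. The cross terms have mean zero, so

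$$\tfrac78\rho\le\mathbb EV(\widetilde\Pi)\le\mathbb EV(\Pi^{(\tau)})+\tfrac92\log(n+1).$$

The regret before $\tau$ is at most $\rho/4+1$. The conditional expected regret from $\tau$ onward is at most $\rho$, and it is zero unless $V(\Pi)>\rho/4$. Therefore

$$\tfrac78\rho\le\tfrac14\rho+1+\rho\,\mathbb P\big(V(\Pi)>\rho/4\big)+\tfrac92\log(n+1).$$

If $\rho\ge50\log(n+1)$, then $1+\frac92\log(n+1)\le\rho/8$, and the claim follows. ∎

**Lemma 3** (two readings of the same data). *Let a random scenario $\iota$ determine a function $e\in\mathcal E$ and inputs $\eta_0,\eta_1,\dots$. Given $\iota$, let $Y_{k+1}$ be independent signs with means $e(\eta_k)$. Let $\{\mathcal G_k\}$ be a filtration with*

$$\sigma(\eta_0,\dots,\eta_k,Y_1,\dots,Y_k)\subset\mathcal G_k\subset\sigma(\iota,Y_1,\dots,Y_k).$$

*Fix $e_\circ\in\mathcal E$, and define data on the additive slice by*

$$\bar e_k=\mathbb E[e(\eta_k)\mid\mathcal G_k],\qquad u_k=\bar e_k-e_\circ(\eta_k),\qquad z_{k+1}=1+Y_{k+1},$$

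*with $L_k=-U$ and $N_k=U$. These data come from a system with $q=1$. Conditionally on $\iota$, they also come from a system with $q=0$. In both readings $G_k$ is the identity on $[-M,M]$.*

*Proof.* Take a version of $\bar e_k$ that is a function of $(\iota,Y_1,\dots,Y_k)$ with values in $[-\frac12,\frac12]$. Then $|u_k|\le1$.

For the first reading, use the residual $e_\circ$, the filtration $\{\mathcal G_k\}$ and the noise $w_{k+1}=Y_{k+1}-\bar e_k$. This is a martingale difference sequence by the tower property, and $z_{k+1}=1+u_k+e_\circ(\eta_k)+w_{k+1}$.

For the second, fix $\iota$. Use the residual $e$, the filtration generated by the signs, and $w_{k+1}=Y_{k+1}-e(\eta_k)$. Then $u_k$ is adapted and $z_{k+1}=1+e(\eta_k)+w_{k+1}$.

In both cases $|w_{k+1}|\le\frac32$. Since $U\ge M+2$, no value $x+w_{k+1}$ with $|x|\le M$ is clipped. ∎

In this construction, $\eta_k=\eta_l$ implies $u_k-u_l=\bar e_k-\bar e_l$.

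**Lemma 4.** *Let some subsets of $\mathcal E$ be called tame, and suppose countably many tame sets cannot cover $\mathcal E$. Then there is a nonempty closed $\mathcal K\subset\mathcal B$ with the following property. For every open $O$ meeting $\mathcal K$, the class $\mathcal A(O)=\{e_\beta:\beta\in O\cap\mathcal K\}$ is not tame.*

*Proof.* Let $O_*$ be the union of all open sets whose images in $\mathcal E$ have countable tame covers. Since $\mathcal B$ is second countable, the image of $O_*$ has such a cover. Thus $\mathcal K=\mathcal B\setminus O_*$ is nonempty. If $\mathcal A(O)$ were tame, the image of $O$ would have a countable tame cover. Then $O\subset O_*$, so $O$ would not meet $\mathcal K$. ∎

**Proof of Theorem 3.** Hold the real data fixed. Let $\mathsf Q$ be the law of an expert that chooses the given $j$, the horizon $\ell=n$, and a fixed $\vartheta\in\Theta_n$ with $\|\vartheta-\theta\|\le1/n$. Under $\mathsf Q$, let the virtual signs be independent with means $e(\eta_k)$.

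The forecaster now faces exactly problem (4), with the realized inputs as the sequence $h$. Hence, on every real path,

$$\mathsf E_{\mathsf Q}\sum_{k<n}(t_k-e(\eta_k))^2\le\mathcal M_n(\mathcal E_j).$$

For signs with means $s,t\in[-\frac12,\frac12]$, the divergence is at most $(s-t)^2/(1-t^2)\le\frac43(s-t)^2$. The chain rule over the first $n$ signs gives

$$\mathrm{KL}(\mathsf Q\|\mathsf P)\le C\log(jn)+\tfrac43\mathcal M_n(\mathcal E_j).\tag{12}$$

Put $g_k=G_k(F(\theta,\xi_k,e(\eta_k)))$. Since $G_k$ is $1$-Lipschitz and $F$ is Lipschitz in $(\theta,t)$,

$$D:=\mathsf E_{\mathsf Q}\sum_{k<n}(\zeta_k-g_k)^2\le C\big(1+\mathcal M_n(\mathcal E_j)\big).\tag{13}$$

Let $\nu_{k+1}=z_{k+1}-g_k$ and $\Delta_k=\hat z_{k+1}-\mathsf E_{\mathsf Q}\zeta_k$. Apply Lemma 1 with $B=2U$ and expand the squares:

$$\sum_{k<n}R_k\le D+8U^2\,\mathrm{KL}(\mathsf Q\|\mathsf P)+2\sum_{k<n}\nu_{k+1}\Delta_k.$$

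Here $\Delta_k$ is $\mathcal F_k$-measurable, and $\sum_k\Delta_k^2\le2\sum_kR_k+2D$. Given $\mathcal F_k$, the variable $\nu_{k+1}$ has mean zero and lies in an interval of length $2U$. Hoeffding's lemma therefore gives

$$\mathbb E\exp\Big(\gamma\sum_{k<n}\nu_{k+1}\Delta_k-\frac{\gamma^2U^2}{2}\sum_{k<n}\Delta_k^2\Big)\le1.$$

Take $\gamma=1/(4U^2)$. By Markov's inequality, with probability at least $1-\delta$,

$$2\sum_{k<n}\nu_{k+1}\Delta_k\le\frac12\Big(\sum_{k<n}R_k+D\Big)+8U^2\log\frac1\delta.$$

On this event, $\sum_kR_k\le3D+16U^2[\mathrm{KL}(\mathsf Q\|\mathsf P)+\log(1/\delta)]$. Together with (12) and (13), this proves (9).

For (10), observe that (6) equals $\sum_kR_k$ at the true pair $(\theta,e)$. Write $\hat g_k=G_k(F(\hat\theta_n,\xi_k,\hat e_n(\eta_k)))$. By (2) and Assumption 3,

$$\underline g^2\lambda_n(\hat q_n-q)^2\le\sum_{k<n}(\hat g_k-g_k)^2\le2\Big(\sum_{k<n}R_k+1\Big)+2\sum_{k<n}R_k.\qquad∎$$

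**Proof of Theorem 2.** For the upper bound, take every $\mathcal E_j=\mathcal E$, integrate the tail bound (9), and apply (10).

For the lower bound, let $m=\lfloor n/2\rfloor$ and $\rho=\mathcal M_m(\mathcal E)$. Subadditivity gives $\rho\ge\mathcal M_n(\mathcal E)/3$. Draw $\iota=(e,h)$ from the prior of Lemma 2 at horizon $m$, and present the sequence $h$ repeatedly. Let $\mathcal G_k$ be generated by the inputs and signs seen so far, together with $\iota$ when $k\ge m$. Form the data of Lemma 3.

During the first run, $\bar e_k$ is a forecaster $\Pi$. During the second, $\bar e_{m+k}=e(h_k)$. By (3), $\lambda_n\ge V(\Pi)/2$. Every estimator therefore satisfies

$$\mathbb E[\lambda_n\hat q_n^2]+\mathbb E[\lambda_n(\hat q_n-1)^2]\ge\tfrac12\mathbb E\lambda_n\ge\tfrac7{32}\rho.$$

The first term is an average of risks over systems with $q=0$. The second is the risk in a system with $q=1$. Hence $\mathcal I_n\ge\frac7{64}\rho\ge\frac1{32}\mathcal M_n(\mathcal E)$.

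Under the hypothesis of (8), we have $\rho\ge50\log(m+1)$. By Lemma 2, $\lambda_n\ge\rho/8\ge\mathcal M_n(\mathcal E)/24$ with probability at least $\frac12$. On every path, $\hat q_n$ is at distance at least $\frac12$ from $0$ or from $1$. One of the two readings thus gives (8). ∎

**Proof of Theorem 1.**

*(d)⇒(a).* Use (9) with $\delta=n^{-2}$ and the Borel–Cantelli lemma.

*(a)⇒(b).* Use (10).

*(b)⇒(c).* At time $n$, output $\hat q_m$, where $m\le n$ maximizes $\lambda_m/f(m)$. On the event in (c), this maximum tends to infinity. The error then tends to zero by (b).

*(c)⇒(d).* Suppose (d) fails. Call $\mathcal A$ tame if $\mathcal M_n(\mathcal A)=O(f(n))$, and take $\mathcal K$ from Lemma 4. Put $\kappa_j=j$. Since $\log n=O(f(n))$, for every open $O$ meeting $\mathcal K$ and every $j$ there are arbitrarily large $n$ with

$$\mathcal M_n(\mathcal A(O))\ge\max\{\kappa_jf(n),\ 50\log(n+1)\}.\tag{14}$$

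*Step 1: a tree of priors.* Each node $s$ carries an open set $O_s$ meeting $\mathcal K$ and an input history of length $T_s$. The root carries $\mathcal B$ and the empty history.

Let $s$ have depth $j-1$. Choose $n_s\ge\max(T_s,1)$ satisfying (14) for $O_s$, and put $\rho_s=\mathcal M_{n_s}(\mathcal A(O_s))$. Take the prior $\pi_s$ of Lemma 2 for this class and horizon.

Each atom of $\pi_s$ has the form $(e_{\beta_{s'}},h)$ with $\beta_{s'}\in O_s\cap\mathcal K$, and it defines a child $s'$. The history of $s'$ is that of $s$ followed by two runs of $h$. Thus $T_{s'}=T_s+2n_s\le3n_s$.

Let $O_{s'}$ be a ball about $\beta_{s'}$, of radius at most $2^{-j}$, whose closure lies in $O_s$. By Assumption 2, we can choose it so that

$$|e_\beta(\eta)-e_{\beta_{s'}}(\eta)|\le\frac1{8T_{s'}}\tag{15}$$

for all $\beta\in\overline{O_{s'}}$ and all $\eta$ in the history of $s'$.

*Step 2: the data.* Choose a random infinite branch $\iota$ using the priors $\pi_s$. By completeness, its nested closed sets have a unique common point $\beta_\infty$. The branch thus determines $e=e_{\beta_\infty}\in\mathcal E$ and all the inputs.

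Announce the child $s'$ of $s$ at time $T_s+n_s$, between the two runs. Let $\mathcal G_k$ be generated by the inputs, signs and announcements available at time $k$. Form the data of Lemma 3.

*Step 3: excitation in one stage.* Condition on the node $s$ at depth $j-1$. Let $B_j$ be the event

$$\sum_{k=T_s}^{T_s+n_s-1}\big(\bar e_k-e_{\beta_{s'}}(\eta_k)\big)^2>\rho_s/4.$$

It depends only on $s'$ and the first $T_s+n_s$ signs.

Keep the functions $\bar e_k$ fixed, and modify the law of these signs as follows. For $k<T_s$, use the means $e_{\beta_s}(\eta_k)$. During the first run, use the means $e_{\beta_{s'}}(\eta_k)$. Changing the mean of a sign by $t$ costs $|t|/2$ in total variation. By (15) for $s$ and for $s'$, the total cost is at most $\frac1{16}+\frac1{16}$.

Under the modified law, the earlier signs are independent of $s'$ and of the first run. Once they are fixed, $\bar e_k$ is a forecaster facing exactly the prior $\pi_s$. By Lemma 2, $B_j$ has modified probability at least $\frac12$. Hence $\mathbb P(B_j)\ge\frac38$ under the true law.

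During the second run $s'$ is known, so (15) gives $|\bar e_{k+n_s}-e_{\beta_{s'}}(\eta_k)|\le1/(8T_{s'})$. Using $(A-B)^2\ge A^2/2-B^2$ and $\rho_s\ge16$, we obtain on $B_j$

$$\sum_{k=T_s}^{T_s+n_s-1}(\bar e_k-\bar e_{k+n_s})^2\ge\frac{\rho_s}8-1\ge\frac{\rho_s}{16}.$$

Now apply (3) and (14). Since $T_{s'}\le3n_s$ and $f(2n)=O(f(n))$, there is $c_f>0$ depending only on $f$ such that

$$\lambda_{T_{s'}}\ge\rho_s/32\ge c_f\,\kappa_j\,f(T_{s'})\quad\text{on }B_j.\tag{16}$$

*Step 4: contradiction.* Let $B$ be the event that infinitely many $B_j$ occur. Then $\mathbb P(B)\ge\limsup_j\mathbb P(B_j)\ge\frac38$. By (16), $\limsup_n\lambda_n/f(n)=\infty$ on $B$.

Apply (c) to the first reading in Lemma 3. It gives $\hat q_n\to1$ a.s. on $B$. Apply (c) to the second reading for each branch, and integrate over branches. This gives $\hat q_n\to0$ a.s. on $B$, a contradiction.

*The version with $o$.* Suppose (d′) holds. List in one sequence all the classes from the covers for $\varepsilon=1/i$, $i\ge1$. By (9) and $\log n=o(f(n))$,

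$$\limsup_n\frac1{f(n)}\sum_{k<n}R_k\le C/i\quad\text{a.s. for every }i.$$

This is (a) with $o$, and (10) turns (a) with $o$ into (b) with $o$.

Suppose instead that (d′) fails for some $\varepsilon$. Call $\mathcal A$ tame if $\limsup_n\mathcal M_n(\mathcal A)/f(n)\le\varepsilon$. Then (14) holds with $\kappa_j=\varepsilon$, and Steps 1–3 apply unchanged. Statement (b) with $o$, applied to both readings, would give

$$\tfrac12\lambda_n\le\lambda_n\big[\hat q_n^2+(\hat q_n-1)^2\big]=o(f(n))\quad\text{a.s.}$$

This contradicts (16) on $B$. ∎

**Proof of Corollary 1.** If $\mathcal M_n(\mathcal E)=O(f(n))$, then (d) holds trivially.

Conversely, assume (d). We may take each $\mathcal E_j$ closed. The class $\mathcal E$ is compact and metrizable in the pointwise topology. By Baire's theorem, some $\mathcal E_j$ contains a relative neighborhood of a point $e_0$. By convexity, it contains $e_0+\tau(\mathcal E-e_0)$ for some $\tau\in(0,1]$.

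Given signs with means $e(h_k)$, replace each with probability $1-\tau$ by a fresh sign with mean $e_0(h_k)$. The new signs correspond to $e_0+\tau(e-e_0)\in\mathcal E_j$. Apply an optimal forecaster for $\mathcal E_j$ and invert the affine map. Clipping to $[-\frac12,\frac12]$ and averaging over the replacements cannot increase the risk. Hence $\mathcal M_n(\mathcal E)\le\tau^{-2}\mathcal M_n(\mathcal E_j)=O(f(n))$. ∎

**Proof of Corollary 2.** A class contained in a uniform ball of radius $\varepsilon$ has minimax regret at most $n\varepsilon^2$. So (iii) implies (d′) for $f(n)=n$, and hence (ii). Statement (ii) implies (i) by (10).

Suppose (iii) fails. Then for some $\varepsilon>0$, countably many sets of uniform diameter at most $\varepsilon$ cannot cover $\mathcal E$. Call these sets tame and apply Lemma 4.

Repeat Steps 1–2 above with $n_s=1$ and a different choice of prior. Since $\mathcal A(O_s)$ is not tame, it contains two functions that differ by more than $\varepsilon$ at some input $h$. Let $\pi_s$ give each of them probability $\frac12$, with this common input.

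Each value of a sign has probability at least $\frac14$. By (15), the likelihoods of the first $T_s$ signs under any two branches through $s$ therefore have ratio at most

$$\Big(1+\frac1{2T_s}\Big)^{T_s}<2.$$

At the root this ratio is $1$. Thus each child has posterior probability at least $\frac13$ at time $T_s$. Applying (15) to both children gives, on every path,

$$|\bar e_{T_s}-\bar e_{T_s+1}|\ge\frac\varepsilon3-\frac1{4(T_s+2)}.$$

By (3), $\liminf_n\lambda_n/n\ge\varepsilon^2/36$. An estimator as in (i) would then converge both to $0$ and to $1$ by Lemma 3. ∎

**Proof of Proposition 1.** Put

$$r=\big\lfloor(n/2)^{1/(m_3+2)}\big\rfloor,\qquad \tau=\frac{\min(1,\sigma)}{2r}.$$

Take $r^{m_3}$ grid points with spacing $1/r$. Give them independent fair values $\pm\tau$, and extend each pattern to a member of $\mathcal E$. This defines a prior.

Work on the additive slice. Draw the true residual from the prior, and present each grid point $r^2$ times with $u_k=0$. Then draw a second residual from the posterior given the sentences. The two residuals are exchangeable given these sentences.

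In the first experiment, let $q=0$, call the true residual $e$, and call the second draw $e'$. In the second experiment, let $q=2\tau$, call the true residual $e'$, and call the second draw $e$. In both, repeat the inputs cyclically up to time $n$ with

$$u_k=\frac{e(\eta_k)-e'(\eta_k)}{2\tau}\in\{-1,0,1\}.$$

For these later cases, $F=1+e(\eta_k)$ in both experiments. The two experiments therefore give the same law to the data.

At one grid point, the first-run laws under the values $\pm\tau$ have divergence at most $2r^2\tau^2/\sigma^2\le\frac12$, since clipping cannot increase divergence. By Pinsker's inequality, their total variation distance is at most $\frac12$. Any guess of the value, including the posterior draw, is thus wrong with probability at least $\frac14$.

These errors are independent across grid points. For large $n$, Chebyshev's inequality shows that $e$ and $e'$ disagree at no fewer than $r^{m_3}/5$ points with probability at least $\frac23$. On that event, (3) gives $\lambda_n\ge r^{m_3+2}/10$.

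Every estimate is at distance at least $\tau$ from $0$ or from $2\tau$. In one of the two experiments, this error and the excitation bound therefore occur together with probability at least $\frac13$. Fixing a suitable true residual in that experiment gives the required system. ∎

## References

[1] R. Dai, X. Zheng, F. Wang and L. Guo, "Judicial sentencing prediction based on hybrid models and two-stage learning algorithms," arXiv:2511.15374.

[2] Y. Jin, X. Zheng and L. Guo, "Adaptive sentencing prediction with guaranteed accuracy and legal interpretability," arXiv:2505.14011.

[3] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, pp. 154–166, 1982.

[4] L. Zhang and L. Guo, "Adaptive identification with guaranteed performance under saturated-observation and non-persistent excitation," arXiv:2207.02422.

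[5] Y. Liu, X. Zheng, Z. Liu and L. Guo, "Gradient-based adaptive prediction and control for nonlinear dynamical systems," arXiv:2602.11899.

[6] H. Li, "Adaptive control for general nonlinear stochastic systems," arXiv:2610.35182.

[7] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, "Online-to-confidence-set conversions and application to sparse stochastic bandits," *AISTATS*, 2012.

[8] P. M. Robinson, "Root-N-consistent semiparametric regression," *Econometrica*, vol. 56, pp. 931–954, 1988.

[9] L. Lin, K. Khamaru and M. J. Wainwright, "Semi-parametric inference based on adaptively collected data," arXiv:2303.02534.

[10] N. Takeishi, "Sharpness-aware hybrid model learning for architecture-agnostic parameter estimation," arXiv:2602.06837.

[11] T. Lattimore, "A lower bound for linear and kernel regression with adaptive covariates," *COLT*, 2023.

[12] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright, "Near-optimal inference in adaptive linear regression," arXiv:2107.02266.

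[13] L. Lin, M. Ying, S. Ghosh, K. Khamaru and C.-H. Zhang, "Statistical limits of adaptive linear models: Low-dimensional estimation and inference," arXiv:2310.00532.

[14] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[15] S. Ben-David, D. Pál and S. Shalev-Shwartz, "Agnostic online learning," *COLT*, 2009.

[16] A. Sandroni, "The reproducible properties of correct forecasts," *Int. J. Game Theory*, vol. 32, pp. 151–159, 2003.

[17] G. M. Benedek and A. Itai, "Nonuniform learnability," *J. Comput. Syst. Sci.*, vol. 48, pp. 311–323, 1994.

[18] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[19] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, vol. 39, pp. 42–47, 1953.
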